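# Optimal stability bounds for compressible state-space models via cyclic measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of states $x_t=\theta x_{t-1}+w_t\in\mathbb R^p$ with approximately $s$-sparse innovations from $n$ noisy linear measurements per frame. The stability theorem of Kazemipour, Liu, Kanold, Wu and Babadi multiplies both the noise level and the compressibility error by the memory $\tau=\sum_{k=0}^{T-1}|\theta|^k$. With $n$ still of order $s\log(ep/s)$, we remove this factor from the noise term and reduce it to at most $\sqrt{\min\{\tau,p/n\}}$ in the compressibility term. The measurements cycle through a list of Gaussian matrices, and the estimator runs in polynomial time. We prove that both terms are optimal up to absolute constants among all designs and estimators, and that no estimator attains them if a single matrix is reused in every frame.

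## I. Introduction

Calcium traces, electrophysiological recordings and video often consist of sparse events whose effects fade slowly. A standard model is an autoregression driven by sparse innovations. The states of such a model may be dense, yet the number of measurements per frame needs to scale only with the number of new events. The danger is that an error in one innovation persists as long as a true event does, so that small errors accumulate.

Recursive methods for sparse sequences are surveyed in [5]. Ba et al. [4] studied exact and stable recovery from sparse increments. For general linear systems with sparse inputs, Kafashan et al. [6] gave stability results for the inputs, and Poe et al. [7] characterized noiseless $\ell_1$ recovery. Restricted isometries of block diagonal matrices, for signals sparse in an orthonormal basis, were obtained in [8]. Xu and Fan [9] recover piecewise constant signals from the optimal number of dense Gaussian measurements. Their hypothesis concerns all signals with a given total number of jumps. It does not suit frame-by-frame acquisition, since all those jumps could fall in one frame.

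The closest work is that of Kazemipour et al. [1], developed further in [2], [3]. They bound the average state error by the usual compressed sensing (CS) error times the memory $\tau$. This factor is about $20$ in their simulations and tends to the record length as $\theta\to1$. We know of no later result that improves this dependence.

In this paper we determine the best possible order of such a bound and attain it in polynomial time. Noise need not accumulate at all, and the compressibility error need grow no faster than $\sqrt\tau$. The guarantee holds simultaneously for all state and noise sequences, and it includes $|\theta|=1$. It requires the measurement matrix to vary in time, and we prove that this departure from [1] is necessary. We also show that a time-varying design improves $\tau$ to $\sqrt\tau$ for the convex program of [1] itself.

Section II sets up the problem. Section III gives the main theorems and the estimator, and Section IV applies them to the acquisition model and the program of [1]. Section V concludes. The Appendix contains the proofs of the theorems.

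## II. Notation and Problem Formulation

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change between occurrences. Logarithms are natural, $0^0=1$, and $[L]=\{1,\dots,L\}$. The vector $[z]_r$ keeps the $r$ largest entries of $z\in\mathbb R^p$ in magnitude (all of them if $r\ge p$), and $\sigma_r(z)=\|z-[z]_r\|_1$. For a matrix $H$ with columns $H_1,\dots,H_L$, put

$$\|H\|_{2,1}=\sum_{k=1}^L\|H_k\|_2,\qquad \bar H=\frac1L\sum_{k=1}^LH_k,\qquad S_r(H)=\sum_{k=2}^L\sigma_r(H_k-H_{k-1}).$$

We have $\sigma_{r+r'}(z+z')\le\sigma_r(z)+\sigma_{r'}(z')$, and likewise for $S_r$.

The model is

$$x_t=\theta x_{t-1}+w_t,\qquad y_t=A_tx_t+v_t,\qquad t\in[T],\tag{1}$$

where $A_t\in\mathbb R^{n\times p}$, $\theta\in[-1,1]$ is known, and all sequences vanish for $t\le0$. Multiplying the sequences by $(-1)^t$ reverses the sign of $\theta$, so we assume $\theta\in[0,1]$. We write

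$$\operatorname{Err}=\frac1T\sum_{t=1}^T\|x_t-\hat x_t\|_2,\qquad \bar\sigma=\frac1T\sum_{t=1}^T\sigma_s(w_t),\qquad \tau=\sum_{k=0}^{T-1}\theta^k .$$

A matrix $A$ has restricted isometry constant $\delta_r(A)\le\eta$ if $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\eta\|z\|_2^2$ for all $r$-sparse $z$.

In [1] the first frame may have larger parameters $s_1,n_1$, while the later frames have $s_t=s$ and reuse the first $n$ rows of $A_1$. After normalizing each matrix, the dynamic CS program considered there is

$$\min_{z_1,\dots,z_T}\ \sum_{t=1}^T\frac{\|z_t-\theta z_{t-1}\|_1}{\sqrt{s_t}}\quad\text{s.t.}\quad\|y_t-A_tz_t\|_2\le\epsilon\ \text{ for all }t.\tag{2}$$

For $\theta<1$, $\delta_{4s_t}(A_t)<1/3$ and $\|v_t\|_2\le\epsilon$, Theorem 1 of [1] states that its solutions satisfy

$$\operatorname{Err}\le\tau\left(12.6\Big(1+\frac{\sqrt{n_1/n}-1}{T}\Big)\epsilon+\frac3T\sum_{t=1}^T\frac{\sigma_{s_t}(w_t)}{\sqrt{s_t}}\right).\tag{3}$$

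Until Section IV we take $s_1=s$ and $n_1=n$, so that (3) has order $\tau\epsilon+\tau\bar\sigma/\sqrt s$. We assume the usual sampling condition

$$1\le s\le p,\qquad C_0\,s\log(ep/s)\le n<p,\tag{4}$$

with $C_0$ sufficiently large. Let $\varphi(m)=\sqrt{\log(ep/m)/m}$, which decreases on $(0,p]$, and define

$$\rho=\frac pn,\qquad\tau_*=\min\{\tau,\rho\},\qquad\delta=\sqrt s\,\varphi(n),\qquad\Psi=\tau_*\varphi(\tau_*n)=\sqrt{\frac{\tau_*}{n}\log\frac{ep}{\tau_*n}} .$$

By (4), $\delta\le C_0^{-1/2}$ and $\Psi\le\sqrt{\tau_*/s}$. Also, $\Psi$ is nondecreasing in $\tau$.

Let $L$ be the largest power of two not exceeding $\min\{\tau,64\rho\}$. The *cyclic design* draws independent $n\times p$ matrices $G_1,\dots,G_L$ with i.i.d. $\mathcal N(0,1)$ entries and sets $A_t=n^{-1/2}G_k$ whenever $t\equiv k\pmod L$.

## III. Theoretical Results and Algorithm Development

### A. Stability Guarantees

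Our main result replaces the coefficients $\tau$ and $\tau/\sqrt s$ by $1$ and $\Psi$.

**Theorem 1 (Stable Recovery without Noise Accumulation).** *Assume (4). With probability at least $1-e^{-cn}$, the cyclic design has the following property. For all state and noise sequences and all $K\ge1$, the estimator of Section III-B with $K$ iterations satisfies*

$$\operatorname{Err}\le\frac CT\sum_{t=1}^T\Big(\|v_t\|_2+\Psi\,\sigma_s(x_t-\theta x_{t-1})+2^{-K}\|y_t\|_2\Big).\tag{5}$$

*In particular, if $\epsilon>0$, $\max_t\|v_t\|_2\le\epsilon$ and $K\ge\log_2(2+\max_t\|y_t\|_2/\epsilon)$, then*

$$\operatorname{Err}\le C(\epsilon+\Psi\bar\sigma)\le C\left(\epsilon+\sqrt{\min\{\tau,p/n\}}\ \frac{\bar\sigma}{\sqrt s}\right).\tag{6}$$

**Remarks:** For exactly sparse innovations the error is $O(\epsilon)$, uniformly in $\theta$ and $T$. No separation or minimum size of the events is assumed, and condition (4) involves neither $\theta$ nor $T$. We have not optimized the constants, so the gain over (3) is in the order of the bound.

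***Proof Outline.*** Differencing at lag $L$ splits the problem into windows on which the signal is nearly piecewise constant. On a window, the error is controlled by its measurements and a weighted $\ell_1$-norm of its Haar coefficients (Lemma 1). A segmentation step enforces $O(s)$ jumps per frame (Lemma 2). For such signals the Haar norm is a small multiple of $\|\cdot\|_{2,1}$, with no loss in the number of scales (Lemma 3). Each iteration therefore halves the error, up to the noise and compressibility terms.

The next result shows that (6) cannot be improved, and that it is out of reach for the design of [1].

**Theorem 2 (Converse Bounds).** *Assume (4), and let $A_1,\dots,A_T\in\mathbb R^{n\times p}$ be any matrices whose columns have norm at most $2$. Let $\alpha,\beta\ge0$. Suppose that for each $\epsilon>0$ some estimator satisfies $\operatorname{Err}\le\alpha\epsilon+\beta\bar\sigma$ for all states and all noise with $\max_t\|v_t\|_2\le\epsilon$.*

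*(a) Then $\alpha\ge1/2$ and $\beta\ge c\Psi$.*

*(b) If $T\ge2$ and $A_2=\dots=A_T$, then, even if $A_1$ has arbitrarily many rows,*

$$\alpha\ge\frac{\tau}{8\lceil(n+1)/s\rceil}-1,\qquad\beta\ge c\,\tau\varphi(n).$$

**Remarks:** The column condition only fixes the scale of the noise. When $n$ has order $s\log(ep/s)$, $\varphi(n)$ has order $s^{-1/2}$. Part (b) then says that, for a reused matrix, (3) is sharp in its compressibility term and sharp up to a factor $\log(ep/s)$ in its noise term.

### B. Iterative Solution via Segmentation and Refitting

The estimator alternates between data fitting and an approximate projection, a principle used in [9], [10]. Projections obtained by rounding a relaxation appear in [11] for group sparsity, and our rounding follows the assignment technique of Shmoys and Tardos [16]. Haar expansions were used to analyze total variation recovery in [12], [13].

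Call the period *short* if $L<32\rho$ and *long* otherwise. For $m\ge1$ put

$$\Lambda(m)=1+\max\{0,\log(\rho/m)\},\qquad\lambda_m=4\sqrt{\Lambda(m)} .$$

Set $(\gamma,\lambda_0)=(\theta^L,\lambda_L)$ for a short period and $(\gamma,\lambda_0)=(0,0)$ for a long one.

The orthonormal Haar basis of $\mathbb R^L$ consists of $\psi_0=L^{-1/2}\mathbf 1$ and one vector $\psi_Q$ for each dyadic interval $Q\subseteq[L]$ with $|Q|\ge2$. The vector $\psi_Q$ equals $\pm|Q|^{-1/2}$ on the two halves of $Q$ and vanishes elsewhere. Define seminorms on $\mathbb R^{p\times L}$ by

$$N_d(H)=\frac1{\sqrt n}\sum_Q\lambda_{|Q|}\|H\psi_Q\|_1,\qquad N(H)=N_d(H)+\frac{\lambda_0}{\sqrt n}\|H\psi_0\|_1 .$$

**Windowing Step:** Use the windows $\{a+1,\dots,a+L\}\subseteq[T]$ with $a$ a multiple of $L$, together with the window $a=T-L$. On each of them set

$$B_k=A_{a+k},\qquad Y_k=\theta^{-(k-1)}(y_{a+k}-\gamma y_{a+k-L}),\qquad k\in[L].$$

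Start from $Z^{(0)}=0\in\mathbb R^{p\times L}$ and repeat the next two steps for $l=0,\dots,K-1$.

**Segmentation Step:** Let $Z=Z^{(l)}$ and $\mu=\Psi/\delta$. Introduce nonnegative variables $R_{jk}$, $q_{ji}$, $d_{ji}$ for $j\in[p]$, $k\in[L]$ and $2\le i\le L$. They represent residuals, fractional jumps and small drifts. For $k\le k'$ write $D_j(k,k')=D_j(k',k)=\sum_{k<i\le k'}d_{ji}$. Solve

$$\begin{aligned}\min\quad&\|R\|_{2,1}+\mu\sum_{j,i}d_{ji}\\ \text{s.t.}\quad&\sum_jq_{ji}\le2s\quad\text{for all }i,\\ &|Z_{jk}-Z_{jk'}|\Big(1-\sum_{k<i\le k'}q_{ji}\Big)\le R_{jk}+R_{jk'}+D_j(k,k')\quad\text{for all }j,\ k<k'.\end{aligned}\tag{7}$$

Put $P_{jk}=\sum_{2\le i\le k}q_{ji}$. The *tokens* of row $j$ are the intervals $[(m-1)/4,m/4]$, $m=1,2,\dots$, contained in $[0,P_{jL}]$. Assign each of them to an index $i$ for which $[P_{j,i-1},P_{ji}]$ overlaps it in positive length, so that each index receives at most $8s$ tokens from all rows together. Lemma 2 shows that this is possible.

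Cut row $j$ between $i-1$ and $i$ whenever one of its tokens is assigned to $i$. This divides each row into *pieces*. Define

$$V_{jk}=\min_{k'}\big(Z_{jk'}+2R_{jk'}+2D_j(k,k')\big),\qquad\Pi(Z)=V+\big([\bar Z]_{2Ls}-\bar V\big)\mathbf 1^{\top},\tag{8}$$

where $k'$ ranges over the piece of row $j$ containing $k$.

**Refitting Step:** Choose

$$Z^{(l+1)}\in\arg\min_Z\ \sum_{k=1}^L\|Y_k-B_kZ_k\|_2+N\big(Z-\Pi(Z^{(l)})\big).\tag{9}$$

**Output Step:** Set $\hat u_{a+k}=\theta^{k-1}Z^{(K)}_k$, using the earlier window where two overlap. Return $\hat x_t=\hat u_t+\gamma\hat x_{t-L}$.

An iteration consists of two second-order cone programs and a maximum flow problem. Their sizes are polynomial in $p$ because $L\le64p/n$, so the total cost is $KT\operatorname{poly}(p)$. We treat the programs as solved exactly. In the proof below, feasible points within $\eta$ of the optimal values add only $O(\eta)$ to the error on a window.

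## IV. Application to the Dynamic CS Setting

We use two standard facts [18, Theorems 4.25, 6.13 and 9.27]. First, if $\delta_{4r}(A)<1/3$, then for all $z,z'$,

$$\|z'-z\|_2+\frac{\|z'-z\|_1}{\sqrt r}\le C_2\frac{\|z'\|_1-\|z\|_1+2\sigma_r(z)}{\sqrt r}+C_3\|A(z'-z)\|_2 .\tag{10}$$

Second, an $m\times p$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries has $\delta_{4r}<1/3$ with probability at least $1-e^{-cm}$ when $m\ge C_0r\log(ep/r)$.

### A. Application to a Denser First Frame

Let $T\ge2$, and let $s_1\ge s$ and $n_1\ge n$, with both $(s,n)$ and $(s_1,n_1)$ satisfying (4). Draw a sequence of independent standard Gaussian rows. Let $A_1$ consist of the first $n_1$ rows divided by $\sqrt{n_1}$, and let $G_k$ be the $k$th group of $n$ rows. Frames $2,\dots,T$ use the cyclic design for horizon $T-1$.

Let $\hat x_1$ minimize $\|z\|_1$ subject to $\|y_1-A_1z\|_2\le\epsilon$. Run the estimator on the data $y_t-\theta^{t-1}A_t\hat x_1$, $t\ge2$, with $K$ chosen as in Theorem 1, and add $\theta^{t-1}\hat x_1$ to its output.

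**Corollary 1.** *With probability at least $1-2e^{-cn}$, for all states, all $\epsilon>0$ and all noise with $\max_t\|v_t\|_2\le\epsilon$,*

$$\operatorname{Err}\le C\left(\Big(1+\frac{\sqrt{\tau n_1/n}}T\Big)\epsilon+\frac\tau T\frac{\sigma_{s_1}(x_1)}{\sqrt{s_1}}+\frac\Psi T\sum_{t=2}^T\sigma_s(w_t)\right).$$

**Remarks:** The middle term has the same order as in (3). The other two are smaller by a factor of order at least $\sqrt\tau$.

***Proof.*** Put $f=x_1-\hat x_1$ and $\Delta=\epsilon+\sigma_{s_1}(x_1)/\sqrt{s_1}$. Then $\|A_1f\|_2\le2\epsilon$, and (10) gives $\|f\|_2+\|f\|_1/\sqrt{s_1}\le C\Delta$. Shortening the horizon does not increase $\tau$ or $\Psi$.

Suppose $Ln\le n_1$. Regard the data as observations of the states $x_t-\theta^{t-1}x_1$, whose innovations are $w_2,\dots,w_T$, with extra noise $\theta^{t-1}A_tf$. The period is short, and the $G_k$ are disjoint blocks of $\sqrt{n_1}A_1$. By (12) below and Cauchy–Schwarz,

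$$\sum_{t\ge2}\theta^{t-1}\|A_tf\|_2\le\frac3{\sqrt n}\sum_{k=1}^L\|G_kf\|_2\le3\sqrt{Ln_1/n}\,\|A_1f\|_2\le6\sqrt{\tau n_1/n}\,\epsilon .$$

Apply (5). Adding back $\theta^{t-1}\hat x_1$ contributes at most $\tau\|f\|_2\le C\tau\Delta$ to the summed error.

Suppose $Ln>n_1$. Regard the data as observations of $x_t-\theta^{t-1}\hat x_1$ with noise $v_t$. The first innovation is now $w_2+\theta f$, which adds at most $C\Psi\|f\|_1$ to the summed bound (5). Since $\tau_*n\ge n_1$, we have $\Psi\le\tau\varphi(n_1)\le\tau/\sqrt{s_1}$. This addition and the error at $t=1$ are therefore at most $C\tau\Delta$.

In both cases the claim follows from $\tau\le T$. ∎

### B. Application to the Dynamic CS Program

Program (2) itself benefits if fixed and varying rows are combined. Such a split was used for a different video model in [20].

**Corollary 2.** *Let $(A'_t)$ be a cyclic design with the property in Theorem 1, and let $\delta_{4s}(A)<1/3$. Form $A_t$ by stacking $A$ on $A'_t$ and dividing by $\sqrt2$. If $\max_t\|v_t\|_2\le\epsilon$, every solution of (2) with $s_t=s$ satisfies*

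$$\operatorname{Err}\le C\big(\sqrt{\tau_*}\,\epsilon+\Psi\bar\sigma\big).$$

***Proof.*** Let $h_t=\hat x_t-x_t$ and $\hat w_t=\hat x_t-\theta\hat x_{t-1}$. Feasibility bounds $\|Ah_t\|_2$ and $\|A'_th_t\|_2$ by $2\sqrt2\epsilon$, so $\|A(\hat w_t-w_t)\|_2\le4\sqrt2\epsilon$. Sum (10) over $t$ and use $\sum_t\|\hat w_t\|_1\le\sum_t\|w_t\|_1$ to get

$$\frac1T\sum_t\|h_t-\theta h_{t-1}\|_1\le C(\bar\sigma+\sqrt s\,\epsilon).$$

Apply (5) to the states $h_t$ with noise $-A'_th_t$. The data vanish, and hence so does the estimate, by (5) for the zero sequence. Thus $T^{-1}\sum_t\|h_t\|_2\le C\epsilon+C\Psi(\bar\sigma+\sqrt s\,\epsilon)$. Finally, $\Psi\sqrt s\le\sqrt{\tau_*}$. ∎

## V. Conclusions

For compressible state-space models with bounded noise, the optimal uniform bound on the average state error has order $\epsilon+\Psi\bar\sigma$, and it is attainable in polynomial time from $O(s\log(ep/s))$ measurements per frame. The linear growth with memory in the earlier guarantee is caused by reusing one measurement matrix. Our results are theoretical and, like the theorem of [1], assume that $\theta$ is known. Unknown transitions and structured sensing matrices remain to be treated.

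## Appendix: Proofs

### A. Elementary Estimates

Since $\tau(1-\theta)\le1$ and $(1-1/\tau)^{\tau-1}\ge1/e$,

$$\theta^k\ge1/e\qquad\text{for }0\le k\le\tau-1.\tag{11}$$

For a short period, maximality of $L$ gives $\tau<2L$. For $b\ge1$, $\theta^{bL}$ is at most the average of $\theta^k$ over $(b-1)L<k\le bL$. Hence $\sum_{0\le b<T/L}\theta^{bL}\le1+\tau/L\le3$. For a long period $\gamma=0$. In either case,

$$\sum_{0\le b<T/L}\gamma^b\le3.\tag{12}$$

The function $m\Lambda(m)$ is nondecreasing, $\Lambda$ is nonincreasing, and $L\le64\tau_*$. Thus $L\Lambda(L)\le64\tau_*\Lambda(\tau_*)=64n\Psi^2$. Also $\Lambda(2^{-i}L)\le(1+i)\Lambda(L)$ and $\Lambda(m)\le\log(ep/n)$. It follows that

$$\sum_{m\in\{1,2,4,\dots,L\}}\lambda_m\sqrt{m/n}\le C\Psi,\qquad\lambda_m\sqrt{s/n}\le4\delta .\tag{13}$$

We also need the thresholding inequality

$$\|[z]_r-u\|_1\le\sigma_r(u)+3\sqrt r\,\|z-u\|_2 .\tag{14}$$

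To see it, let $J$ and $J'$ index the $r$ largest entries of $z$ and $u$. The left side equals

$$\|(z-u)_J\|_1+\sigma_r(u)+\|u_{J'\setminus J}\|_1-\|u_{J\setminus J'}\|_1 .$$

Since $\|z_{J'\setminus J}\|_1\le\|z_{J\setminus J'}\|_1$, the last difference is at most $\|(z-u)_{J\triangle J'}\|_1$. Cauchy–Schwarz gives (14).

### B. Three Lemmas

**Lemma 1.** *Let $B_k=n^{-1/2}G_k$ for $k\in[L]$. With probability at least $1-3Le^{-n/800}$, every $H\in\mathbb R^{p\times L}$ satisfies*

$$\|H\|_{2,1}\le4\Big(\sum_k\|B_kH_k\|_2+N(H)\Big).\tag{15}$$

***Proof.*** We use Gordon's comparison theorem [14] in the following form. Let $\mathcal X,\mathcal Y$ be continuous centered Gaussian processes indexed by pairs $(H,a)$ in a product of compact sets. Suppose the covariance of $\mathcal X$ at $(H,a),(H',a')$ is at least that of $\mathcal Y$, with equality when $H=H'$. Then, for continuous $\nu$, the variable $\min_H\max_a(\mathcal X+\nu(H))$ stochastically dominates $\min_H\max_a(\mathcal Y+\nu(H))$. The compact case follows from the finite case by taking nets.

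Let $H$ range over $\|H\|_{2,1}=1$, and let $a=(a_1,\dots,a_L)$ range over tuples of unit vectors in $\mathbb R^n$. With independent standard Gaussian $\xi_k\in\mathbb R$, $f_k\in\mathbb R^n$ and $g_k\in\mathbb R^p$, set

$$\mathcal X=\sum_k\big(a_k^\top G_kH_k+\xi_k\|H_k\|_2\big),\qquad\mathcal Y=\sum_k\big(\|H_k\|_2\langle f_k,a_k\rangle+\langle g_k,H_k\rangle\big).$$

The difference of their covariances is

$$\sum_k\big(\|H_k\|_2\|H'_k\|_2-\langle H_k,H'_k\rangle\big)\big(1-\langle a_k,a'_k\rangle\big),$$

which is nonnegative and vanishes when $H=H'$. We take $\nu=\sqrt nN$.

To bound $\mathcal Y$ we apply, scale by scale, the clipping argument familiar from Gaussian width computations [15]. Let $g$ be the matrix with columns $g_k$. The entries of the vectors $g\psi_Q$ and $g\psi_0$ are independent standard Gaussians. Clip them to magnitude at most $\lambda_{|Q|}$ and $\lambda_0$ respectively, call the resulting matrix $g'$, and put $g''=g-g'$. Then $|\langle g',H\rangle|\le\sqrt nN(H)$, so

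$$\min_H\max_a(\mathcal Y+\nu)\ge\min_k\|f_k\|_2-\max_k\|g''_k\|_2 .$$

A standard Gaussian $\xi$ satisfies $\mathbb E(|\xi|-\lambda)_+^2\le e^{-\lambda^2/2}$ for $\lambda\ge0$. The Haar coefficients of $g''$ are independent and centered, and $k$ lies in exactly one dyadic interval of each length $m$. That interval contributes at most

$$(p/m)e^{-8\Lambda(m)}\le ne^{-8}\min\{m/\rho,\rho/m\}$$

to $\mathbb E\|g''_k\|_2^2$. These contributions sum to at most $4ne^{-8}$. The vector $\psi_0$ contributes at most $ne^{-8}$ for a short period and at most $p/L\le n/32$ for a long one. Hence $\mathbb E\|g''_k\|_2^2\le n/25$.

The function $g\mapsto\|g''_k\|_2$ is $1$-Lipschitz, so Gaussian concentration gives $\mathbb P(\|g''_k\|_2>\sqrt n/4)\le e^{-n/800}$. Standard chi-square and Gaussian tails give the same bound for $\mathbb P(\|f_k\|_2<3\sqrt n/4)$ and $\mathbb P(\xi_k>\sqrt n/4)$.

By comparison, $\min_H\max_a(\mathcal X+\nu)\ge\sqrt n/2$ with probability at least $1-2Le^{-n/800}$. If also $\max_k\xi_k\le\sqrt n/4$, then $\sum_k\|G_kH_k\|_2+\sqrt nN(H)\ge\sqrt n/4$ whenever $\|H\|_{2,1}=1$. Homogeneity gives (15). ∎

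**Lemma 2.** *The assignment in the segmentation step exists. For all $Z,U\in\mathbb R^{p\times L}$, the matrix $V$ in (8) satisfies*

$$\|Z-V\|_{2,1}+\mu S_{8s}(V)\le2\big(\|Z-U\|_{2,1}+\mu S_{2s}(U)\big).$$

***Proof.*** Given $U$, let $(q_{ji})_j$ indicate the $2s$ largest entries of $U_i-U_{i-1}$. Put $d_{ji}=(1-q_{ji})|U_{ji}-U_{j,i-1}|$ and $R_{jk}=|Z_{jk}-U_{jk}|$. This point is feasible in (7). Indeed, if $q_{ji}=1$ for some $k<i\le k'$, the left side of the last constraint is nonpositive. Otherwise the constraint follows from the triangle inequality. The optimal value is thus at most $\|Z-U\|_{2,1}+\mu S_{2s}(U)$.

Now take an optimal point. Assign each token of row $j$ fractionally to each index $i$, with weight four times the length of its overlap with $[P_{j,i-1},P_{ji}]$. Each token has total weight one, and index $i$ receives at most $4\sum_jq_{ji}\le8s$. Integrality of maximum flows gives the required assignment.

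Let $k<k'$ lie in the same piece of row $j$. Then $P_{jk'}-P_{jk}<1/2$, since otherwise $[P_{jk},P_{jk'}]$ would contain a token, and that token would produce a cut between $k$ and $k'$. Therefore

$$|Z_{jk}-Z_{jk'}|\le2R_{jk}+2R_{jk'}+2D_j(k,k').$$

This gives $V_{jk}\ge Z_{jk}-2R_{jk}$, while the choice $k'=k$ in (8) gives $V_{jk}\le Z_{jk}+2R_{jk}$. Hence $\|Z-V\|_{2,1}\le2\|R\|_{2,1}$.

As in McShane's Lipschitz extension formula, the minimum in (8) satisfies $|V_{ji}-V_{j,i-1}|\le2d_{ji}$ within a piece, because each of its terms does. At most $8s$ rows are cut at each index, so $S_{8s}(V)\le2\sum_{j,i}d_{ji}$. The left side of the claim is thus at most twice the optimal value. ∎

**Lemma 3.** *Every $H\in\mathbb R^{p\times L}$ satisfies $N_d(H)\le C\big(\delta\|H\|_{2,1}+\Psi S_{10s}(H)\big)$.*

***Proof.*** Let $e_j$ be a coordinate vector and $I\subseteq[L]$ an interval. At each scale $m$, at most two dyadic intervals have $\langle\mathbf 1_I,\psi_Q\rangle\ne0$, and these inner products have magnitude at most $\min\{|I|,m\}/\sqrt m$. Summing over the scales and using (13),

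$$N_d(e_j\mathbf 1_I^\top)\le C\min\big\{\delta\sqrt{|I|/s},\ \Psi\big\},\qquad N_d(e_j\mathbf 1_{[L]}^\top)=0.\tag{16}$$

Put $r=10s$. Between each $i-1$ and $i$, cut the rows carrying the $r$ largest entries of $H_i-H_{i-1}$. This yields pieces $(j,I)$ whose interior increments have total magnitude $S_r(H)$. Let $h_{j,I}$ be an entry of least magnitude in the piece. On $I$, row $j$ equals $h_{j,I}\mathbf 1_I$ plus, for each interior increment, that increment times a signed indicator of a subinterval. Let $\mathcal F$ be the family of pieces with $I\ne[L]$. By (16),

$$N_d(H)\le\frac{C\delta}{\sqrt s}\sum_{(j,I)\in\mathcal F}|h_{j,I}|\sqrt{|I|}+C\Psi S_r(H).\tag{17}$$

To bound the sum we select a large subset of each piece, in the spirit of the passage from Carleson families to sparse families [17]. Define

$$F_m(k)=\sum_{(j',I')\in\mathcal F:\ k\in I',\ |I'|\le m}\frac1{|I'|}.$$

Fix $(j,I)\in\mathcal F$. A piece of $\mathcal F$ that meets $I$ and has length at most $|I|$ is bordered by a cut at one of at most $3|I|$ indices. Each index carries at most $r$ cuts, and each cut borders two pieces. There are thus at most $6r|I|$ such pieces, and $\sum_{k\in I}F_{|I|}(k)\le6r|I|$. By Markov's inequality, the set

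$$E_I=\{k\in I:F_{|I|}(k)\le12r\}$$

has at least $|I|/2$ elements.

For a fixed $k$, let $\mathcal F_k$ consist of the pieces $(j,I)\in\mathcal F$ with $k\in E_I$. They lie in distinct rows. Applying the definition of $E_I$ to a longest one shows that $\sum_{(j,I)\in\mathcal F_k}1/|I|\le12r$. Since $|h_{j,I}|\le|H_{jk}|$ for $k\in I$, Cauchy–Schwarz gives

$$\sum_{(j,I)\in\mathcal F}|h_{j,I}|\sqrt{|I|}\le2\sum_{k=1}^L\sum_{(j,I)\in\mathcal F_k}\frac{|H_{jk}|}{\sqrt{|I|}}\le2\sqrt{12r}\,\|H\|_{2,1}.$$

Substitution into (17) completes the proof. ∎

### C. Proof of Theorem 1

The windows use at most two orderings of $G_1,\dots,G_L$. By Lemma 1, (15) holds on all windows with probability at least $1-6Le^{-n/800}$. Condition (4) gives $L\le64p/n\le64e^{n/C_0}$ and $n\ge C_0$, so this probability is at least $1-e^{-cn}$ for large $C_0$. The rest of the proof is deterministic on this event. Note that (15) makes the objective in (9) coercive, so a minimizer exists.

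*The signal on a window.* Put $u_t=x_t-\gamma x_{t-L}$. Fix a window and let $U_k=\theta^{-(k-1)}u_{a+k}$. Define

$$W=\{a-L+1,\dots,a+L\},\qquad\Sigma=\sum_{t\in W}\sigma_s(w_t),\qquad\mathcal E=\sum_k\|Y_k-B_kU_k\|_2 .$$

Periodicity gives $Y_k-B_kU_k=\theta^{-(k-1)}(v_{a+k}-\gamma v_{a+k-L})$. Model (1) gives $U_k-U_{k-1}=\theta^{-(k-1)}(w_{a+k}-\gamma w_{a+k-L})$. Since $L\le\tau$, (11) yields

$$\mathcal E\le e\sum_{t\in W}\|v_t\|_2,\qquad\|Y\|_{2,1}\le e\sum_{t\in W}\|y_t\|_2,\qquad S_{2s}(U)\le e\Sigma .\tag{18}$$

For a short period, $u_t=\sum_{i=0}^{L-1}\theta^iw_{t-i}$. In that case $\bar U$ is a combination of the $w_t$, $t\in W$, with coefficients in $[0,e]$, so $\sigma_{2Ls}(\bar U)\le e\Sigma$.

*Segmentation.* For any $Z$, definition (8) gives

$$N(\Pi(Z)-U)=N_d(V-U)+\lambda_0\sqrt{L/n}\,\big\|[\bar Z]_{2Ls}-\bar U\big\|_1 .$$

Lemma 2 and subadditivity give

$$\|V-U\|_{2,1}+\mu S_{10s}(V-U)\le3\big(\|Z-U\|_{2,1}+\mu S_{2s}(U)\big).$$

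Since $\delta\mu=\Psi$, Lemma 3 and (18) bound $N_d(V-U)$ by $C(\delta\|Z-U\|_{2,1}+\Psi\Sigma)$.

The term containing $\lambda_0$ vanishes for a long period. For a short period, (14) and $\|\bar Z-\bar U\|_2\le\|Z-U\|_{2,1}/L$ bound it by

$$e\lambda_L\sqrt{L/n}\;\Sigma+3\lambda_L\sqrt{2s/n}\;\|Z-U\|_{2,1}.$$

Using (13), we obtain

$$N(\Pi(Z)-U)\le C_1\big(\delta\|Z-U\|_{2,1}+\Psi\Sigma\big),\tag{19}$$

where $C_1$ does not depend on $C_0$. Take $C_0\ge(16C_1)^2$, so that $8C_1\delta\le1/2$.

*Refitting.* Let $H=Z^{(l+1)}-U$. Comparing the objective in (9) with its value at $U$ and using the triangle inequality gives

$$\sum_k\|B_kH_k\|_2+N(H)\le2\mathcal E+2N\big(\Pi(Z^{(l)})-U\big).$$

By (15) and (19),

$$\|Z^{(l+1)}-U\|_{2,1}\le\tfrac12\|Z^{(l)}-U\|_{2,1}+8\mathcal E+8C_1\Psi\Sigma .$$

Therefore $\|Z^{(K)}-U\|_{2,1}\le2^{-K}\|U\|_{2,1}+16\mathcal E+16C_1\Psi\Sigma$.

Lemma 2 with $Z=U=0$ shows that $\Pi(0)=0$. Applying (15) to $U$ and (19) to $Z=0$ gives

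$$\|U\|_{2,1}\le4\|Y\|_{2,1}+4\mathcal E+\tfrac14\|U\|_{2,1}+4C_1\Psi\Sigma .$$

Combining these bounds with (18),

$$\|Z^{(K)}-U\|_{2,1}\le C\sum_{t\in W}\big(\|v_t\|_2+\Psi\sigma_s(w_t)+2^{-K}\|y_t\|_2\big).\tag{20}$$

*Summation.* We have $\hat x_t-x_t=\sum_{0\le b<t/L}\gamma^b(\hat u_{t-bL}-u_{t-bL})$. By (12),

$$\sum_t\|\hat x_t-x_t\|_2\le3\sum_t\|\hat u_t-u_t\|_2\le3\sum_{\text{windows}}\|Z^{(K)}-U\|_{2,1}.$$

Each $t$ belongs to at most three of the sets $W$, so (20) implies (5). The stated choice of $K$ gives (6). ∎

### D. Proof of Theorem 2

If $\|A_tx_t\|_2\le\epsilon$ for all $t$, both $(x_t)$ and $(-x_t)$ can produce zero data. The assumed guarantee and the triangle inequality then give

$$\frac1T\sum_t\|x_t\|_2\le\alpha\epsilon+\beta\bar\sigma .\tag{21}$$

We use the Garnaev–Gluskin theorem [19], [18, Theorem 10.5]: for $m<p$, the kernel of any $m\times p$ matrix contains a vector $z$ with $\|z\|_1=1$ and $\|z\|_2\ge c\min\{1,\varphi(m)\}$. By (4), $\varphi(m)\le1$ for $n\le m\le p$.

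*(a)* The sequence $x_t=(\epsilon/2)e_1$ has $\bar\sigma=0$, so (21) gives $\alpha\ge1/2$.

Next let $m=\lceil\tau_*/2\rceil$. Then $m\le\tau_*\le T$, and $m<\rho$ because $\rho>1$. Choose $z$ as above in the common kernel of $A_1,\dots,A_m$. Put $x_t=\theta^{t-1}z$ for $t\le m$ and $x_t=0$ afterwards. All measurements vanish, and $T\bar\sigma\le2$. Letting $\epsilon\to0$ in (21) and using (11),

$$2\beta\ge\frac me\|z\|_2\ge c\,m\varphi(mn)\ge\frac c2\Psi .$$

*(b)* Write $A=A_2$. Both constructions below have $x_1=0$, so $A_1$ plays no role. For $\beta$, take the Garnaev–Gluskin vector $z\in\ker A$ and $x_t=\theta^{t-2}z$ for $t\ge2$. Then $T\bar\sigma\le1$ and $\sum_t\|x_t\|_2\ge\tau\|z\|_2/2$. Letting $\epsilon\to0$ in (21) gives the claim.

For $\alpha$, take $z\in\ker A$ with $\|z\|_2=1$ supported on $n+1$ coordinates. The vectors $z_jAe_j$ sum to zero. By a classical greedy rearrangement, they can be ordered so that each has nonpositive inner product with the sum of its predecessors. This is possible because the unused vectors always sum to the negative of the current partial sum. Every partial sum then has squared norm at most $\sum_jz_j^2\|Ae_j\|_2^2\le4$.

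Following this order, split $z$ into $M=\lceil(n+1)/s\rceil$ disjointly supported $s$-sparse vectors $z^{(1)},\dots,z^{(M)}$. For $t\ge2$, write $t-2=bM+i-1$ with $i\in[M]$ and set $w_t=(\epsilon/2)\theta^{i-1}z^{(i)}$. Then $\bar\sigma=0$ and

$$x_t=\frac\epsilon2\theta^{i-1}\Big(z^{(1)}+\dots+z^{(i)}+z\sum_{a=1}^b\theta^{aM}\Big),$$

so $\|Ax_t\|_2\le\epsilon$. The partial sum has nonnegative inner product with $z$, and the powers of $\theta$ are nonincreasing. Hence

$$\frac2\epsilon\|x_t\|_2\ge\sum_{a=1}^b\theta^{aM+i-1}\ge\frac1M\sum_{k=0}^{t-2}\theta^k-2\ge\frac{(t-1)\tau}{MT}-2 .$$

The resulting lower bound also holds for $t=1$. The average of $(t-1)/T$ over $t\in[T]$ is at least $1/4$, so (21) gives $\alpha\ge\tau/(8M)-1$. ∎
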